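\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\ucat}{\mathsf{ucat}}

\title[Greedy Unimodal Decomposition on Trees]{A Short Proof of Minimality for the Greedy Unimodal Decomposition of Tame Densities on Finite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baryshnikov and Ghrist gave a greedy algorithm, alternating pruning and sweeping, that splits a tame density on a finite metric tree into the fewest possible unimodal summands. We give a short, elementary proof of its correctness. The main step shows that the remainder left by a sweep can be decomposed with the same modes as the original density, and it comes down to two inequalities on each edge.
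\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A density observed in practice is often a superposition of signals, each fading with distance from its source. How many sources are needed to explain it? Counting local maxima gives the wrong answer, because overlapping signals can create a peak where there is no source. If nothing is assumed about a signal except that it has a single peak, the question becomes a topological one.

\subsection{Unimodal category}

A \emph{density} on a compact space $X$ is a continuous function $X\to[0,\infty)$. A nonzero density $u$ is \emph{unimodal} if each excursion set $\{u\geq c\}$, $c>0$, is contractible or empty.

\begin{dfn}[\cite{BG11}]
The \emph{unimodal category} $\ucat(f)$ of a density $f$ is the least $k$ such that $f$ is a sum of $k$ unimodal densities. In particular, $\ucat(0)=0$.
\end{dfn}

Baryshnikov and Ghrist computed this invariant by a sweeping procedure, first on the line \cite{BG11} and then on finite trees \cite{BG}. Govc extended the method on the line to functions of bounded variation and treated the circle \cite{Govc}, and Huntsman applied it to mixture estimation \cite{Huntsman}. On general graphs the problem is NP-hard, by work of Magee and Wang \cite{MW} and of Assif and Baryshnikov \cite{AB}. Both of these papers rely on \cite{BG} for trees, and we know of no other proof for that case.

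\subsection{Contribution}

This note reproves the two main results of \cite{BG}, for tame densities on finite metric trees: sweeping preserves mode-free subtrees, and the greedy algorithm returns a minimal unimodal decomposition. These are Theorem~3.1 and Corollary~6.1 there,\footnote{All statement numbers in \cite{BG}, and all comparisons with it, refer to the arXiv version.} and Theorem~\ref{thm:modes} and Corollary~\ref{cor:greedy} here.

The algorithm is due to Baryshnikov and Ghrist. So is the idea of moving outward edge by edge, sorting the summands by the side of the edge on which their modes lie. Their proof deforms a decomposition of the density so as to split off the swept function. For this it introduces leaf functions and admissible modifications, lifts such modifications by Farkas' lemma, and checks a table of cases. We leave the given decomposition alone and use it only as an upper bound while building a decomposition of the remainder from zero. None of those tools is then needed. The construction also keeps track of individual summands, so minimality follows from the observation that one of them vanishes.

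One point of formulation deserves notice. In \cite{BG}, the vertices found by pruning are said to be modes of \emph{every} minimal decomposition. A vertex with this property need not exist (see \S\ref{sec:conclusions}), so we specify the algorithm by the pruning procedure itself, as in \cite{MW}. The proof also covers sweeping from such a vertex when there is one.

\section{Setup}

\subsection{Reduction to vertices}

Fix a finite metric tree $\Gamma$, and write $[x,y]$ for the arc joining two of its points. A density $f$ is \emph{tame} if it is strictly monotone or constant on each edge of some finite subdivision of $\Gamma$. This includes the densities with finitely many critical points considered in \cite{BG}. Subdividing and reparametrizing edges does not change $\ucat(f)$, so we may take $f$ to be \emph{edge-linear}, that is, affine on every edge.

Say that a density \emph{descends from} a point $m$ if it is non-increasing along every arc that starts at $m$. A nonempty closed subset of $\Gamma$ is contractible exactly when it contains the arc between any two of its points. Hence a unimodal $u$ descends from any maximum point $m$: if $u(y)>0$, then $\{u\geq u(y)\}$ contains $[m,y]$. Conversely, a nonzero density descending from $m$ is unimodal, since its excursion sets are unions of arcs starting at $m$.

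A \emph{decomposition of $f$ with modes $m_1,\dots,m_k$} is an identity
\[
f=u_1+\dots+u_k
\]
in which $u_i$ is a density descending from $m_i$. Each summand carries one designated mode, even if it is maximal on a plateau. We allow zero summands. As these can be discarded, $\ucat(f)$ is the least possible $k$; a decomposition attaining it is \emph{minimal}.

\begin{lem}[cf.\ {\cite[\S2.1]{BG}}]
\label{lem:linear}
Any decomposition of an edge-linear density can be replaced by one of the same length whose summands are edge-linear and whose modes are vertices. Modes that are already vertices are kept.
\end{lem}

\begin{proof}
Replace each summand $u$ by the linear interpolation of its vertex values; the sum is unchanged. If $u$ descends from a vertex, its interpolation descends from that vertex. If $u$ descends from an interior point of an edge $[a,b]$, where $u(a)\geq u(b)$, its interpolation descends from $a$.
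\end{proof}

From now on, as in \cite{BG}, all functions are edge-linear and all modes are vertices, so only vertex values matter. Note that $\ucat(f)$ is finite, since $f$ is a finite sum of densities that are each nonzero at just one vertex.

\subsection{Peaks and pruning}

Let $f\neq0$. Call a vertex $v$ an \emph{outer peak} of $f$, with \emph{branch} $B$, if $f|_B$ descends from $v$ and one of the following holds:
\begin{itemize}
\item $B=\Gamma$;
\item $v$ has a neighbor $p$ with $f(p)<f(v)$, and $B$ is the component containing $v$ when the open edge $(v,p)$ is removed from $\Gamma$.
\end{itemize}
In both cases $f(v)>0$. Outer peaks are found by the \emph{pruning} of \cite[\S2.2]{BG}: as long as some leaf has a value at most that of its neighbor, delete that leaf and its edge.

\begin{lem}
\label{lem:prune}
Every leaf of the pruned tree is an outer peak of $f$. (A lone vertex counts as a leaf.)
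\end{lem}

\begin{proof}
By the deletion rule, $f$ is non-increasing along each deleted edge in the direction away from the pruned tree. If $v$ alone survives, take $B=\Gamma$. Otherwise a surviving leaf $v$ has one surviving neighbor $p$, and $f(p)<f(v)$ because $v$ cannot be deleted. Every edge on the $v$ side of $(v,p)$ was deleted, so $f$ descends from $v$ there.
\end{proof}

\section{Sweeping}

\subsection{The sweep and its remainder}

Write $t^+=\max(t,0)$. Given a vertex $v$, direct every edge away from $v$. The \emph{sweep} $h=h_{f,v}$ of \cite{BG} copies the descents of $f$, ignores its ascents, and stops at zero:
\begin{equation}
\label{eq:sweep}
h(v)=f(v),\qquad h(y)=\Bigl(h(x)-\bigl(f(x)-f(y)\bigr)^+\Bigr)^+\quad\text{for each edge }x\to y.
\end{equation}
It descends from $v$. Since $f(y)+(f(x)-f(y))^+=f(x)+(f(y)-f(x))^+$, the \emph{remainder} $r=R_vf:=f-h$ satisfies
\begin{equation}
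\label{eq:rem}
r(v)=0,\qquad r(y)=\min\Bigl\{f(y),\ r(x)+\bigl(f(y)-f(x)\bigr)^+\Bigr\}.
\end{equation}
In particular $r\geq0$.

In \cite{BG} the sweep may reach zero inside an edge, creating a new vertex there. This amounts to subdividing first and then applying \eqref{eq:sweep}. Subdivision preserves decompositions, outer peaks and $\ucat$, so Theorem~\ref{thm:modes} and Corollary~\ref{cor:greedy} hold with or without the new vertices.

\subsection{Remainders and modes}

A subtree is \emph{mode-free} for $f$ if some decomposition of $f$ has all its modes outside that subtree.

\begin{thm}
\label{thm:modes}
Let $f$ be an edge-linear density on $\Gamma$ and let $v$ be any vertex. If $f$ has a decomposition with modes at the vertices $m_1,\dots,m_k$, then so does $R_vf$. In particular, every subtree that is mode-free for $f$ is mode-free for $R_vf$.
\end{thm}

The proof is given in \S\ref{sec:stability}.

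\section{The greedy algorithm}
\label{sec:greedy}

The algorithm of \cite{BG} repeats the following steps while $f\neq0$.
\begin{enumerate}
\item Prune a copy of $\Gamma$ with respect to $f$, and let $v$ be any leaf of the result.
\item Output the summand $h_{f,v}$.
\item Replace $f$ by $R_vf$.
\end{enumerate}
By Lemma~\ref{lem:prune}, $v$ is an outer peak. So each output is nonzero, and therefore unimodal. If the algorithm stops, its outputs add up to the input. It remains to count the rounds.

\section{Stability of modes}
\label{sec:stability}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Let $f=\sum_i u_i$ with $u_i$ descending from $m_i$, and put $r=R_vf$. For a vertex $y$, let
\[
A(y)=\{\,i : y\in[v,m_i]\,\}
\]
index the modes lying at or beyond $y$, as seen from $v$. A density descends from $m_i$ exactly when it is non-decreasing on the edges $x\to y$ with $i\in A(y)$ and non-increasing on all other edges.

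We define functions $r_1,\dots,r_k\geq0$ outward from $v$, starting with $r_i(v)=0$ and maintaining at each vertex $x$ the conditions
\begin{equation}
\label{eq:invariant}
\sum_i r_i(x)=r(x),\qquad r_i(x)\leq u_i(x)\quad\text{for }i\in A(x).
\end{equation}
Suppose these hold at $x$. Let $x\to y$ be an edge and write $A=A(y)$, so that $A\subseteq A(x)$. We want values with sum $r(y)$ such that
\begin{equation}
\label{eq:box}
r_i(x)\leq r_i(y)\leq u_i(y)\quad(i\in A),
\qquad\quad
0\leq r_i(y)\leq r_i(x)\quad(i\notin A).
\end{equation}
These intervals are nonempty, because $r_i(x)\leq u_i(x)\leq u_i(y)$ for $i\in A$. So it suffices to check that $r(y)$ lies between the sum $L$ of their lower ends and the sum $U$ of their upper ends. By \eqref{eq:rem},
\[
L=\sum_{i\in A}r_i(x)\leq\min\{f(y),\,r(x)\}\leq r(y).
\]
The increments $u_i(y)-u_i(x)$ add up to $f(y)-f(x)$, and they are nonnegative for $i\in A$ and nonpositive for $i\notin A$. Hence, by \eqref{eq:invariant} and \eqref{eq:rem},
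\begin{align*}
U=r(x)+\sum_{i\in A}\bigl(u_i(y)-r_i(x)\bigr)
&\geq r(x)+\sum_{i\in A}\bigl(u_i(y)-u_i(x)\bigr)\\
&\geq r(x)+\bigl(f(y)-f(x)\bigr)^+\geq r(y).
\end{align*}
Thus the values $r_i(y)$ exist, and they satisfy \eqref{eq:invariant} at $y$. Once every vertex has been reached, $r=\sum_i r_i$, and \eqref{eq:box} shows that $r_i$ descends from $m_i$.
\end{proof}

\begin{cor}
\label{cor:greedy}
Let $f\neq0$ be an edge-linear density on $\Gamma$. If the vertex $v$ is an outer peak of $f$, or a mode of some minimal decomposition of $f$, then
\[
\ucat(R_vf)=\ucat(f)-1.
\]
Consequently, for every tame density $f$ on a finite metric tree, the algorithm of \S\ref{sec:greedy} stops after exactly $\ucat(f)$ rounds and returns a minimal unimodal decomposition.
\end{cor}

\begin{proof}
We first find a minimal decomposition $f=\sum_{i=1}^k u_i$ with a mode $m_j$ at which $R_vf$ vanishes. If $v$ is a mode of a minimal decomposition, take $m_j=v$. If $v$ is an outer peak with branch $B$, take any minimal decomposition. Since $f$ has no ascent in $B$, \eqref{eq:rem} gives $R_vf=0$ on $B$. Moreover $B$ contains a mode. This is clear if $B=\Gamma$; otherwise $f(v)>f(p)$ gives $u_j(v)>u_j(p)$ for some $j$, and then $m_j\in B$.

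By Theorem~\ref{thm:modes}, $R_vf=\sum_{i=1}^k r_i$ with $r_i$ descending from $m_i$. The maximum of $r_j$ is $r_j(m_j)\leq R_vf(m_j)=0$, so $r_j=0$ and $\ucat(R_vf)\leq k-1$. The opposite inequality follows from $f=h_{f,v}+R_vf$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We close with some comments on the scope of the result. In the examples, a density on a path is listed by its vertex values.
\begin{enumerate}
\item
Suppose a nonzero edge-linear $f$ is given by its values at $n$ vertices, and no new vertices are inserted. Pruning tests each vertex at most once, when it becomes a leaf, and sweeping visits each edge once. This recovers the bound of $O(n\,\ucat(f))$ arithmetic operations stated in \cite{BG}.

\item
An intersection of excursion sets of unimodal densities on $\Gamma$ contains the arc between any two of its points, so it is contractible or empty. The output therefore also realizes the \emph{strong} unimodal category of \cite{BG}, which imposes this condition on the summands.

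\item
A sweep from $v$ lowers $\ucat$ if and only if $v$ is a mode of \emph{some} minimal decomposition. One direction is in Corollary~\ref{cor:greedy}; for the other, add $h_{f,v}$ to a minimal decomposition of $R_vf$. Contrary to the literal statement of \cite[Lemma~2.4]{BG}, there may be no vertex that is a mode of \emph{every} minimal decomposition. For instance,
\begin{align*}
(6,7,6,7,6)&=(6,7,3,0,0)+(0,0,3,7,6)\\
&=(6,5,3,2,0)+(0,2,3,5,6)
\end{align*}
are two minimal decompositions with no mode in common.

\item
Pruning cannot be replaced by the choice of a global maximum, as is suggested in \cite[\S2.2]{BG} and \cite[\S2]{AB}. The density
\[
(3,2,4,2,3)=(3,2,2,0,0)+(0,0,2,2,3)
\]
has unimodal category $2$. Sweeping from its maximum leaves $(1,0,0,0,1)$, which needs two more summands.

\item
Designating one mode per summand agrees with the leaf-function criterion of \cite[Lemma~5.1]{BG} and with \cite{MW}. If ``mode-free'' instead required that no (edge-linear, nonzero) summand be maximal anywhere on the subtree, sweeping would not preserve it. Neither summand of $(4,6,5)=(4,2,0)+(0,4,5)$ is maximal at the middle vertex. But sweeping from the first vertex leaves $(0,2,2)$, and every decomposition of this has a nonzero summand that is maximal there.
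\end{enumerate}

\end{document}
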